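# Prescribing the Almost Sure Rate of Stochastic Gradient Descent at Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-square analyses of stochastic gradient descent (SGD) predict that, at a fixed step size, a larger batch can only enlarge the set of minimizers that the method can reach. We determine how far this prediction extends for finite sums of convex quadratics with a common minimizer, sampled with replacement. For individual runs it fails completely: a real sequence is the sequence of almost sure exponential rates at batch sizes $1,2,3,\ldots$ of some such problem if and only if it is bounded above. Four finely tuned quadratics in the plane suffice. Excluding the critical step size of gradient descent, we then classify the possible sets of stable batch sizes. For moments of order $q\ge1$ they are the half-lines and the empty set. For $0<q<1$ they are the finite and cofinite sets. For almost sure stability they are all subsets of $\mathbb N$. When $q<1$, including the almost sure case, the finite and cofinite sets occur robustly and with arbitrarily small Hessian noise. As a consequence, the number of minimizers that SGD can reach on a smooth nonconvex problem can be any eventually constant function of the batch size.

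**AMS classification:** 90C15; 37H15

## 1. Introduction

The batch size of stochastic gradient descent (SGD) affects which minimizers it finds [2]. Patel [1] explained this through the local stability of SGD-$k$, that is, SGD with batch size $k$. On a stochastic quadratic problem with a random Hessian $Q$ and a homogeneous minimizer (one shared by all sampled losses), he showed that the expected loss grows at every iteration once the step size $C$ satisfies
$$C>\frac{2\lambda_j}{\lambda_j^2+s_Q/k}. \tag{1}$$
Here $\lambda_j$ is a suitable eigenvalue of $\mathbb E[Q]$, and $s_Q\ge0$ is determined by the first two moments of $Q$. Mean-square stability was studied further in [3, 4]. Mulayoff and Michaeli [5] found its exact threshold and proved that it is nondecreasing in $k$. Gürbüzbalaban, Şimşekli and Zhu [6, Theorem 4] proved a corresponding monotonicity for tail indices of at least one in Gaussian linear regression.

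A single run, however, is governed by a Lyapunov exponent rather than by a moment [6, 7, 8], and this exponent is known to be less regular. Its stable step sizes can form several intervals [7]. Meterez et al. [9] observe on regression examples that it lacks the monotonicity of mean-square stability, and they report evidence that the distinction matters in language model training. To our knowledge, it has not been determined what structure in the batch size remains.

### 1.1 The Monotonicity Prediction

Two predictions are drawn from (1) in [1, §3.3]. The first is that local geometry and batch size determine whether SGD leaves a minimizer. The second is that the number of minimizers to which SGD-$k$ can converge is nondecreasing in $k$.

An elementary example shows that the second prediction can fail for individual runs. Let $C=1$, and let the scalar $Q$ equal $1.1$ or $5$ with equal probability. SGD-$1$ multiplies the distance to the minimizer by $0.1$ or $4$, so it converges almost surely. SGD-$2$ multiplies it by $0.1$, $2.05$, $2.05$ or $4$ with equal probability. The product of these numbers exceeds one, so SGD-$2$ diverges almost surely.

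Such an example leaves room for weaker predictions. The behavior might switch only finitely often as $k$ grows. Stability at $k$ might pass to multiples of $k$, since a larger batch can reproduce a smaller one. Oscillation might require large noise, or it might be detectable from a few more moments of $Q$. Can any of these statements be proved?

### 1.2 Main Contribution

We show that none of them can. Throughout, the step size is constant, the losses take finitely many values, and batches are sampled with replacement as in [1].

1. Every real sequence that is bounded above is exactly the sequence of Lyapunov exponents of SGD-$1$, SGD-$2$, … on a sum of four quadratics in the plane (Theorem 3.7). An upper bound is necessary. The step size can exceed (1) by any given factor.
2. For every moment order $0<q<1$, and for almost sure stability, every finite or cofinite set is the set of stable batch sizes of a problem with arbitrarily small Hessian noise. These examples survive small perturbations (Theorem 4.2).
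3. When $C$ is not the critical step size of gradient descent, these constructions complete the classification of stable sets for every moment order (Theorem 4.3). Monotonicity extends from $q=2$ down to $q=1$ and no further.
4. On a smooth nonconvex problem, finitely many minimizers can each be reached at a prescribed finite set of batch sizes, even when their Hessians share all moments up to a given order (Theorem 4.4).

The first construction starts from a known mechanism. For random $2\times2$ products with a singular factor, the Lyapunov exponent is an explicit series and can be discontinuous in the entries [10, 11, 12]. The new step is to move the exponent at one batch size by a prescribed amount while leaving all other batch sizes, including its multiples, almost unaffected.

### 1.3 Outline

In §2, we define the rates and derive the constraints that hold for positive moments. In §3, we prescribe the almost sure rates. In §4, we construct the robust examples, state the classification, and treat nonconvex problems. We conclude in §5. Three integral estimates are proved in Appendix A.

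## 2. Classical Moment Stability

We work with the homogeneous, finitely supported case of the quadratic problem of [1].

**Problem 2.1 (Finite Quadratic Problem).** Let $Q$ be a random symmetric positive semidefinite $p\times p$ matrix taking finitely many values, and suppose that $\mathbb E[Q]$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$. Minimize $\frac12\theta'\mathbb E[Q]\theta$ using independent copies of $Q$.

**Definition 2.2 (Rates of SGD-$k$).** Let $C>0$, and let $\bar Q_1,\bar Q_2,\ldots$ be independent, each an average of $k$ independent copies of $Q$. The iterates of SGD-$k$ are $\theta_N=W_N\theta_0$, where $W_N=(I-C\bar Q_N)\cdots(I-C\bar Q_1)$. Set
$$\Lambda_q(k)=\lim_{N\to\infty}\frac{\log\mathbb E\|W_N\|^q}{qN}\quad(q>0),\qquad \Lambda_0(k)=\lim_{N\to\infty}\frac{\log\|W_N\|}{N}.$$
The *stable set* of order $q\ge0$ is $\mathcal S_q=\{k\in\mathbb N:\Lambda_q(k)<0\}$, where $\mathbb N=\{1,2,\ldots\}$.

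The first limit exists by submultiplicativity. By the Furstenberg–Kesten theorem [13], the second exists almost surely and is a constant in $[-\infty,\infty)$. Clearly,
$$\Lambda_0(k)\le\log\max\|I-CQ\|\quad\text{for all }k. \tag{2}$$

The monotonicity in the next lemma is a standard use of convexity (compare [6]).

**Lemma 2.3.** *If $q\ge1$, then $\mathcal S_q$ is empty or a half-line $\{k:k\ge k_0\}$. Each such set occurs with $C\lambda_1\ne2$.*

*Proof.* Draw batches of size $k+1$ and independently delete one uniformly chosen sample from each. Given the original batches, the expectation of the resulting product $W_N$ is the product for size $k+1$. Jensen's inequality gives $\Lambda_q(k+1)\le\Lambda_q(k)$.

For the examples take $p=C=1$. The choice $Q=3$ gives the empty set. If $Q=2k_0-1$ with a small probability $\delta$ and $Q=0$ otherwise, then for fixed $k$,
$$\mathbb E|1-\bar Q_1|^q=1+\delta k\big(|1-(2k_0-1)/k|^q-1\big)+O(\delta^2).$$
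This is less than one for $k=k_0$ and greater than one for $k<k_0$. ∎

For smaller positive moments, large batches still agree with gradient descent.

**Lemma 2.4.** *Let $q>0$. The set $\mathcal S_q$ is cofinite if $C\lambda_1<2$ and finite if $C\lambda_1>2$.*

*Proof.* Let $A=I-C\mathbb E[Q]$. In the first case, $\mathbb E\|I-C\bar Q_1\|^q\to\|A\|^q<1$ as $k\to\infty$.

In the second case, put $\rho=C\lambda_1-1>1$ and let $\Pi$ be the orthogonal projection onto the eigenspace of $A$ for $-\rho$. The other eigenvalues have modulus at most some $\rho'<\rho$. Choose $\delta>0$ with $\rho-2\delta>\max\{1,\rho'+2\delta\}$. Any matrix within $\delta$ of $A$ preserves the cone $\|v-\Pi v\|\le\|\Pi v\|$, and on this cone it multiplies $\|\Pi v\|$ by at least $\rho-2\delta$. Hence
$$\mathbb E\|W_N\|^q\ge\Big((\rho-2\delta)^q\,\mathbb P\big[\|I-C\bar Q_1-A\|\le\delta\big]\Big)^N.$$
The probability tends to one as $k\to\infty$. ∎

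## 3. Almost Sure Rates

We now show that (2) is the only constraint on real-valued almost sure rates. We introduce a three-parameter problem and compute its rates (§3.1), show how to lower one rate at a time (§3.2), and iterate this operation (§3.3).

### 3.1 A Planar Quadratic Problem

Let $P=e_1e_1'\in\mathbb R^{2\times2}$, and for $z\in\mathbb C$ let
$$Z(z)=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&-\operatorname{Re}z\end{pmatrix}.$$
When $\mathbb R^2$ is identified with $\mathbb C$, this is the map $v\mapsto z\bar v$, of norm $|z|$.

**Problem 3.1 (Planar Problem).** Fix $0<\eta\le1/100$, $L=1/(8\eta^2)$ and $C=1$. For
$$\omega=(y,\tau,t)\in\Omega:=[\eta,2\eta]\times[0,1]\times(\mathbb R/2\pi\mathbb Z),$$
let $Q=I+LB$, where $B$ equals
$$P,\qquad yI,\qquad y^2Z(e^{it}),\qquad y^2Z\big(e^{it}(1+i\tau)\big)$$
with probabilities $\frac12,\frac14,\frac18,\frac18$, respectively.

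Since $Ly^2\le1/2$, all four values of $Q$ are positive definite. The second value alone gives
$$\lambda_2\ge 1/(32\eta). \tag{3}$$

A batch of size $j$ is described by the fractions $c=(c_1,\ldots,c_4)$ of the four values in it. We call $c$ a *letter* of size $j$. Its update matrix is $-LB_c$, where
$$B_c=c_1P+c_2yI+y^2Z\big(e^{it}(c_3+c_4+ic_4\tau)\big),\qquad\|B_c\|\le1.$$
Table 1 defines the remaining terms.

**Table 1.** Notation for Problem 3.1.

| Term | Definition |
|---|---|
| order $\nu(c)$ | $0$ if $c_1>0$; $1$ if $c_1=0<c_2$; $2$ if $c_1=c_2=0$ |
| reset | the letter with $c_1=1$, of probability $2^{-j}$ |
| good, bad | a letter is good if $c_1\ge1/4$ and bad otherwise |
| $\mathcal W_j$ | the words (finite sequences, possibly empty) of non-reset letters of size $j$ |
| $\lvert w\rvert,\ b(w),\ \nu(w)$ | length, number of bad letters, and total order of $w$ |
| $a_w$ | $4^{-j}$ times the product of the probabilities of the letters of $w\in\mathcal W_j$ |
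| $f_w$ | $e_1'B_{w_{\lvert w\rvert}}\cdots B_{w_1}e_1$ |
| $\kappa_w$ | $1+b(w)\log(2j)$ for $w\in\mathcal W_j$ |
| segments of $w$ | the possibly empty pieces left by cutting out the letters of order $0$ |

The word preceding the first reset equals $w$ with probability $2^ja_w$, and its length is geometric. Wald's identity gives the following, where the last bound also uses Hoeffding's inequality and all sums are over $\mathcal W_j$:
$$\sum a_w=2^{-j},\quad\sum a_w|w|\le1,\quad\sum a_w\nu(w)=2^{-j}+4^{-j}\le1,\quad\sum a_wb(w)\le e^{-j/8}. \tag{4}$$
In particular,
$$\sum_{j\ge1}\sum_{w\in\mathcal W_j}a_w\kappa_w<\infty. \tag{5}$$

Our first step is a renewal formula of the kind used in [10, 11, 12].

**Lemma 3.2.** *For Problem 3.1,*
$$\Lambda_0(j)=\log L+\sum_{w\in\mathcal W_j}a_w\log|f_w|,$$
*and this is an upper semicontinuous function of $\omega$. If it is finite, then $N^{-1}\log\|\theta_N\|\to\Lambda_0(j)$ almost surely for every $\theta_0$ outside a countable union of lines.*

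*Proof.* Put $\Pi_N=(-L)^{-N}W_N$. Let $T_1<T_2<\cdots$ be the reset times, and let $\mathbf w_l$ be the word immediately preceding the $l$-th reset. These words are independent and identically distributed, $T_l/l\to2^j$ almost surely, and
$$\Pi_{T_l}=f_{\mathbf w_l}\cdots f_{\mathbf w_2}\,\Pi_{T_1}.$$
Since $\log|f_w|\le0$, the strong law of large numbers applies to the logarithm of the scalar factor, even if its mean is $-\infty$. If the mean is finite, then no $f_w$ vanishes, so $\Pi_{T_1}$ is one of countably many matrices of rank one. We exclude their kernels. The limits extend from reset times to all times because $\|\Pi_N\|$ and $\|\Pi_N\theta_0\|$ are nonincreasing. Finally, a series of nonpositive upper semicontinuous functions is upper semicontinuous. ∎

We next separate the singular part of this series and bound it in terms of explicit angles. Suppose that a segment $v$ has $r=r(v)$ letters of order $2$, whose values of $c_4$ are successively $x_1,\ldots,x_r$. Put $m_x=\sum_{l:x_l=x}(-1)^{r-l}$ and
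$$\Phi_v=\mathbf 1[r\text{ odd}]\,t+\sum_xm_x\arctan(x\tau),\qquad \ell_v=-\log|\cos\Phi_v|. \tag{6}$$
Applying the maps $Z(e^{it}(1+ix_l\tau))$, $l=1,\ldots,r$, to $e_1$ gives a vector with argument $\Phi_v$ and norm at least one. Letters of order $2$ are bad, so the segments of a word $w$ satisfy $\sum_vr(v)\le b(w)$.

**Lemma 3.3.** *There are continuous functions $d_w:\Omega\to[0,\infty]$ and $U_j:\Omega\to\mathbb R$ such that*
$$\Lambda_0(j)=U_j-D_j,\qquad D_j:=\sum_{w\in\mathcal W_j}a_wd_w,\qquad U_j\ge\log\frac1{64\eta}.$$
*For each fixed $(\tau,t)$, if $y$ is uniform on $[\eta,2\eta]$, then*
$$\mathbb E_y[d_w]\le14\kappa_w+7\sum_{v\text{ a segment of }w}\ell_v. \tag{7}$$

*Proof.* Allow $y$ to be complex with $|y|\le1/12$. A good letter has $B_c=c_1(P+E)$ with $\|E\|\le1/3$. If $u\in\mathbb C^2$ lies in the cone $|u_2|\le|u_1|$, then $\|Eu\|\le|u_1|/2$. Thus $B_c$ preserves this cone and multiplies $|u_1|$ by at least $1/8$.

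Let $G$ be a product of $l\ge0$ good letters. Then $|G_{11}|\ge8^{-l}$. Since $(Gu)_1\ne0$ for nonzero $u$ in the cone, $|G_{12}|\le|G_{11}|$. Adding the squared cone inequalities for $G(1,1)'$ and $G(1,-1)'$ gives $|G_{21}|^2+|G_{22}|^2\le|G_{11}|^2+|G_{12}|^2$. Therefore $\|G\|\le2|G_{11}|$.

The bad letters split $w$ into $b(w)+1$ possibly empty runs of good letters. Let $g_w$ be the product of the entries $G_{11}$ over these runs, so that $|g_w|\ge8^{-|w|}$. Define
$$h_w=\frac{y^{-\nu(w)}f_w}{2\cdot4^{b(w)}g_w},\qquad d_w=-\log|h_w|.$$
Each matrix $y^{-\nu(c)}B_c$ is polynomial in $y$ and has norm at most $2$. Hence $h_w$ is analytic near the disc $|y|\le1/12$, and $|h_w|\le1$ on this disc.

At $y=0$, the normalized letters of orders $0$, $1$ and $2$ are $c_1P$, $c_2I$ and $Z(e^{it}(1+ic_4\tau))$. The factors $c_1$ of the good letters cancel against $g_w$, and every nonzero fraction is at least $1/j$. Therefore
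$$|h_w(0)|\ge\tfrac12(4j)^{-b(w)}\prod_v|\cos\Phi_v|.$$
Lemma A.1, applied in the variable $12y$, gives (7).

By Lemma 3.2, the decomposition holds with
$$U_j=\log L+\sum_{w\in\mathcal W_j}a_w\Big(\nu(w)\log y+\log\big(2\cdot4^{b(w)}|g_w|\big)\Big).$$
On $\Omega$ we have $8^{-|w|}\le|g_w|\le1$. By (4), the series converges uniformly and $U_j\ge\log L+\log\eta-\log8=\log(1/(64\eta))$. ∎

Let $\mu$ be the uniform distribution on $\Omega$, and write $D=(D_1,D_2,\ldots)$.

**Lemma 3.4.** *There are constants $K$ and $K_0$, independent of $\eta$, such that $\mathbb E_\mu[d_w]\le K\kappa_w$ for all $w$, and $\mathbb E_\mu\|D\|_{\ell^1}\le K_0$.*

*Proof.* If $r(v)$ is odd, integration in $t$ gives $\mathbb E_\mu[\ell_v]=\log2$. If $r(v)$ is even, then either $m_x=0$ for all $x>0$ and $\ell_v=0$, or Lemma A.3 gives $\mathbb E_\mu[\ell_v]\le Kr(v)\log(2j)$. Now use (7) and (5). ∎

### 3.2 Lowering the Rate at One Batch Size

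Fix a batch size $k$. In this subsection, $K$ denotes constants depending only on $k$ and $\eta$, and $n$ runs through the positive even integers. For $0<\epsilon\le1$, let $\mu_{n,\epsilon}$ be the law of $\omega$ when $y,\tau,s$ are independent and uniform on $[\eta,2\eta]$, $[0,1]$, $[0,\epsilon]$, and
$$t=\frac\pi2-n\arctan(\tau/k)+2\arctan s. \tag{8}$$
This law is absolutely continuous with respect to $\mu$. Under it, $y$ is still independent of $(\tau,t)$, so (7) remains available.

Call a segment *resonant* if $r$ is odd, $m_{1/k}=n$, and $m_x=0$ for all other $x>0$. For such a segment, $\cos\Phi_v$ vanishes at $s=0$. Moreover $\sum_xm_x=1$, so $m_0=1-n$. A resonant segment therefore contains at least $n$ letters of order $2$ with $c_4=1/k$, and at least $n-1$ letters of order $2$ with $c_4=0$. Let $R_n(w)$ be the number of resonant segments of $w$.

The next lemma says that only resonant segments are sensitive to $\epsilon$, that they are much rarer at every size other than $k$, and that their effect at size $k$ is nearly deterministic.

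**Lemma 3.5.** *With expectations taken under $\mu_{n,\epsilon}$, the following hold.*

1. *For every word, $\mathbb E[d_w]\le K\kappa_w+7R_n(w)\log(1/\epsilon)$.*
2. *As $n\to\infty$, $\sum_{j\ne k}\sum_{w\in\mathcal W_j}a_wR_n(w)=o(64^{-kn})$.*
3. *There are finite numbers $M_n\ge4^{-k}64^{-kn}$, independent of $\epsilon$, such that*
$$\lim_{n\to\infty}\ \sup_{0<\epsilon\le1}\ \mathbb E\bigg|\sum_{w\in\mathcal W_k:\,R_n(w)>0}a_wd_w-M_n\log(1/\epsilon)\bigg|=0.$$

*Proof.* For item 1, we bound $\mathbb E[\ell_v]$ for a segment whose letters have size $j$, and apply (7). Even values of $r$ are handled as in Lemma 3.4. For odd $r$ there are three cases.

- If $v$ is resonant, then $|\cos\Phi_v|=2s/(1+s^2)\ge s$. Hence $\mathbb E[\ell_v]\le1+\log(1/\epsilon)$.
- If $v$ is not resonant and $n\le4kr$, condition on $s$. The integers $m_x-n\mathbf 1[x=1/k]$, $x>0$, are not all zero, and their absolute values sum to at most $5kr$. Lemma A.3 with $J=jk$ gives $\mathbb E[\ell_v]\le Kr\log(2j)$.
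- If $n>4kr$, put $A=n/(4k)>r\ge1$. For fixed $s$, (6) and (8) give $A\le-\partial_\tau\Phi_v\le5A$. The mean of $-\log|\cos|$ over a period is $\log2$, so a change of variables gives $\mathbb E[\ell_v]\le A^{-1}(5A+\pi)\log2<6$.

For item 2, a letter with $c_4=1/k$ exists only if $k$ divides $j$, so we may assume $j\ge2k$. The letters of order $2$ with $c_4=1/k$ and with $c_4=0$ have probabilities
$$\alpha=\binom j{j/k}8^{-j}\le4^{-j}\qquad\text{and}\qquad\beta=8^{-j}.$$
A letter has order $0$ with probability $\sigma=1-2^{-j}\ge3/4$. Let $X$ and $Y$ count the two letters above before the first letter of order $0$. For $\zeta_1=\sigma/(2\alpha)\ge1$ and $\zeta_2=\sigma/(2\beta)\ge1$, summing a geometric series gives
$$\mathbb E[\zeta_1^X\zeta_2^Y]=\frac{\sigma}{\sigma+\alpha+\beta-\alpha\zeta_1-\beta\zeta_2}=\frac\sigma{\alpha+\beta}\le2\zeta_1.$$
The expected number of segments before the first reset is $2^j\sigma$. Wald's identity and Markov's inequality therefore give
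$$\sum_{w\in\mathcal W_j}a_wR_n(w)\le\mathbb P[X\ge n,\,Y\ge n-1]\le2(\zeta_1\zeta_2)^{-(n-1)}\le2\,(8\cdot32^{-j})^{n-1}.$$
Since $64^k\le8^j$, the sum over $j\ne k$, multiplied by $64^{kn}$, is at most $2\cdot64^k\sum_{j\ge2}(8\cdot4^{-j})^{n-1}$. This tends to zero.

For item 3, observe that (8) means
$$e^{it}=i\,\frac{(k-i\tau)^n}{(k^2+\tau^2)^{n/2}}\,\frac{(1+is)^2}{1+s^2}.$$
Put $\Theta=k(k^2+\tau^2)^{n/2}(1+s^2)$. For a nonempty $w\in\mathcal W_k$, the function $F_w=\Theta^{|w|}f_w$ is a polynomial in $(y,\tau,s)$ with integer coefficients. Its total degree is at most $(n+5)|w|$, its degree in $s$ is at most $2|w|$, and the absolute values of its coefficients sum to at most $e^{Kn|w|}$. It is not the zero polynomial, because $f_w\ne0$ almost everywhere by Lemma 3.4.

Let $s^{o_w}$ be the largest power of $s$ dividing $F_w$, and put
$$\tilde F_w(y,\tau,u)=\epsilon^{-o_w}F_w(y,\tau,\epsilon u).$$
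This polynomial satisfies the same coefficient bound, and one of its coefficients is a nonzero integer. The variable $u=s/\epsilon$ is uniform on $[0,1]$. The coefficient bound and Lemma A.2 thus give $\mathbb E\big|\log|\tilde F_w|\big|\le Kn|w|$, uniformly in $\epsilon$. By its definition, $d_w$ differs from $-\log|F_w|$ by at most $Kn|w|$. Hence
$$\mathbb E\big|d_w-o_w\log(1/\epsilon)\big|\le Kn|w|.$$
Define $M_n=\sum a_wo_w$, summed over $w\in\mathcal W_k$ with $R_n(w)>0$. It is finite because $o_w\le2|w|$. These words have $|w|\ge n$, so the total error is at most $K\sum_{w\in\mathcal W_k,\,|w|\ge n}a_w|w|^2$, which tends to zero.

Finally, consider the word of $2n-1$ letters of order $2$ with $c_4=1/k,0,1/k,\ldots,0,1/k$. It is a single resonant segment, and its $f_w$ vanishes identically at $s=0$. Thus $o_w\ge1$ and $M_n\ge a_w\ge4^{-k}64^{-kn}$. ∎

We can now choose $\epsilon$ to produce any desired decrease at size $k$. Let $\mathbf 1_k$ be the $k$-th coordinate vector of $\ell^1$.

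**Lemma 3.6.** *Let $\Delta>0$, $\epsilon_n=\exp(-\Delta/M_n)$ and $\mu_n=\mu_{n,\epsilon_n}$. The law of $(\omega,D)$ under $\mu_n$ converges weakly on $\Omega\times\ell^1$ to the law of $(\omega,D+\Delta\mathbf 1_k)$ under $\mu$.*

*Proof.* First, $\mu_n\to\mu$ weakly. Indeed, the marginal law of $(y,\tau)$ is unchanged. For continuous $\psi$ and an integer $l\ne0$, the integral of $\psi(y,\tau)e^{ilt}$ tends to zero by the Riemann–Lebesgue lemma in the variable $\arctan(\tau/k)$.

For a finite set $\mathcal F$ of words of any sizes, let $D^{\mathcal F}$ retain only the terms of $D$ with $w\in\mathcal F$. It is finite and continuous at $\mu$-almost every point. So the law of $(\omega,D^{\mathcal F})$ under $\mu_n$ converges to its law under $\mu$.

For large $n$, no word of $\mathcal F$ has a resonant segment. Also, $\log(1/\epsilon_n)\le\Delta4^k64^{kn}$. The three parts of Lemma 3.5 now give
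$$\limsup_{n\to\infty}\mathbb E_{\mu_n}\|D-D^{\mathcal F}-\Delta\mathbf 1_k\|_{\ell^1}\le K\sum_{w\notin\mathcal F}a_w\kappa_w.$$
By Lemma 3.4, the same bound holds for $\mathbb E_\mu\|D-D^{\mathcal F}\|_{\ell^1}$. By (5), it can be made arbitrarily small. Testing against bounded Lipschitz functions completes the proof. ∎

### 3.3 Prescribing All Rates

**Theorem 3.7 (Arbitrary Rates).** *Let $\Gamma\in\mathbb R$. For every sufficiently small $\eta$ there is a point $\omega_0\in\Omega$ with the following property. For every real sequence $\gamma_k\le\Gamma$, each neighborhood of $\omega_0$ contains an $\omega$ for which Problem 3.1 satisfies*
$$\Lambda_0(k)=\gamma_k\quad\text{for every }k\in\mathbb N.$$
*For this problem, every $k$, and every $\theta_0$ outside a countable union of lines, the iterates of SGD-$k$ satisfy $N^{-1}\log\|\theta_N\|\to\gamma_k$ almost surely.*

*Proof.* Take $\eta$ with $\log(1/(64\eta))\ge\Gamma+2K_0+1$. By Lemmas 3.3 and 3.4, the set $G_0=\{\|D\|_{\ell^1}\le2K_0\}$ has measure at least $1/2$, and all rates exceed $\Gamma$ on it. Choose $\omega_0$ in the support of the restriction of $\mu$ to $G_0$. Given $(\gamma_j)$, define
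$$\mathcal O=\{(\omega,x)\in\Omega\times\ell^1:U_j(\omega)-x_j>\gamma_j\text{ for all }j\},\qquad G=\{\omega:(\omega,D(\omega))\in\mathcal O\}.$$
Then $G\supseteq G_0$. The set $\mathcal O$ is open: since $U_j\ge\gamma_j+1$ and $x_j\to0$, only finitely many of its inequalities can fail near any given point.

We claim the following. If $V\subseteq\Omega$ is open with $\mu(V\cap G)>0$, then for any $k$ and $\delta>0$ there is an open set $V'$ with
$$\overline{V'}\subseteq V\cap\{\Lambda_0(k)<\gamma_k+\delta\},\qquad\mu(V'\cap G)>0. \tag{9}$$
Since $\Lambda_0(k)>\gamma_k$ on $G$, there is a rational $\Delta>0$ for which
$$V\cap G\cap\{\gamma_k<\Lambda_0(k)-\Delta<\gamma_k+\delta\}$$
has positive measure. The limit law in Lemma 3.6 therefore gives positive mass to the open set
$$\mathcal O\cap\{(\omega,x):\omega\in V,\ U_k(\omega)-x_k<\gamma_k+\delta\}.$$
By the portmanteau theorem, some $\mu_n$ gives positive mass to $G\cap V\cap\{\Lambda_0(k)<\gamma_k+\delta\}$. By absolute continuity, so does $\mu$. The set $V\cap\{\Lambda_0(k)<\gamma_k+\delta\}$ is open by Lemma 3.2, so it is a countable union of open balls whose closures it contains. One of these balls satisfies (9).

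Now let $V_0$ be an open neighborhood of $\omega_0$, and let $k_1,k_2,\ldots$ list every positive integer infinitely often. Apply (9) repeatedly with $k=k_l$ and $\delta=1/l$ to obtain nested sets $V_l$. Choose $\omega_l\in V_l\cap G$, and let $\omega$ be a limit point of this sequence.

The point $\omega$ lies in every $\overline{V_l}$. Hence $\omega\in V_0$, and $\Lambda_0(k)\le\gamma_k$ at $\omega$ for every $k$. On the other hand, $\Lambda_0(k)>\gamma_k$ at every $\omega_l$, so upper semicontinuity gives $\Lambda_0(k)\ge\gamma_k$ at $\omega$. The statement about the iterates follows from Lemma 3.2. ∎

For example, take $\gamma_k=-1$ for prime $k$ and $\gamma_k=1$ otherwise. With one fixed step size, SGD then converges exponentially when the batch size is prime, and otherwise diverges exponentially from almost every starting point. By (3), the right side of (1) is at most $64\eta$ for all $k$, while $C=1$. Thus no multiple of that threshold guarantees almost sure divergence, even for all sufficiently large batches. Furthermore, all sequences bounded by $\Gamma$ occur among problems whose Hessians are arbitrarily close to one another.

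These examples are finely tuned, and their rates depend on rare words that may take a very long time to appear. We next give examples that do not rely on singular updates.

## 4. Small Noise and Nonconvex Problems

### 4.1 Robust Quadratic Problems

Fix $0\le q<1$ and $0<\epsilon\le1/4$. If $q>0$, let $p=2$ and $\varphi(x)=(\|x\|^q-1)/q$. If $q=0$, let $p=3$ and $\varphi(x)=\log\|x\|$. We perturb the Hessian $2I$ in the directions
$$J_1=I,\qquad J_2=2uu'-I,$$
where $u$ is uniform on the unit sphere of $\mathbb R^p$. The function $F_i(r)=\mathbb E\,\varphi(v+rJ_iv)$ is the same for all unit vectors $v$. For a finitely supported signed measure $\nu$ on $\{1,2\}\times[-\epsilon,\epsilon]$, define
$$T\nu(x)=\int\frac{F_i(rx)}x\,d\nu(i,r),\qquad0\le x\le1,$$
extended continuously at $x=0$. When the perturbations are rare, $T\nu(1/k)$ will be their first-order effect on SGD-$k$.

**Lemma 4.1.** *The functions $T\nu$ with $\nu\ge0$ are dense in $C[0,1]$. Moreover, for every $m\ge1$, each continuous function vanishing at $0$ is a uniform limit of functions $T\beta$, where $\beta$ is supported on $\{i=1\}$ and $\int r^j\,d\beta=0$ for $0\le j\le m$.*

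*Proof.* Write $F_i(r)=\sum_{j\ge1}c_{i,j}r^j$ for $|r|<1$. By the binomial or logarithmic series, $c_{1,j}$ is nonzero with sign $(-1)^{j-1}$. If $\vartheta\in[0,\pi/2]$ is the angle between the lines through $u$ and $v$, then $\|v+rJ_2v\|=|1+re^{2\sqrt{-1}\,\vartheta}|$.

For $q>0$, the angle is uniform, and Parseval's identity gives $c_{2,2l}=q^{-1}\binom{q/2}l^2$. For $q=0$, the angle has density $\sin\vartheta$, so
$$c_{2,j}=\frac{(-1)^{j-1}}j\int_0^{\pi/2}\cos(2j\vartheta)\sin\vartheta\,d\vartheta=\frac{(-1)^j}{j(4j^2-1)}.$$
In both cases, $c_{1,j}<0<c_{2,j}$ for even $j$.

Suppose that the convex cone $\{T\nu:\nu\ge0\}$ is not dense. By the Hahn–Banach theorem, there is a nonzero signed measure on $[0,1]$, with moments $z_0,z_1,\ldots$, such that
$$\sum_{j\ge1}c_{i,j}z_{j-1}r^j\ge0\qquad(i=1,2,\ |r|\le\epsilon).$$
Some moment is nonzero by the Weierstrass theorem. Let $j$ be the first index with $z_{j-1}\ne0$. If $j$ is odd, the series for $i=1$ changes sign at $r=0$. If $j$ is even, one of the two series is negative for small $r\ne0$. Both cases are contradictions.

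For the second statement, let $\beta$ represent a divided difference in $r$ of order $j>m$. It annihilates polynomials of degree at most $m$, and as its nodes tend to zero, $T\beta\to c_{1,j}x^{j-1}$ uniformly. By the Stone–Weierstrass theorem, the span of $x^m,x^{m+1},\ldots$ is dense among the continuous functions vanishing at $0$. ∎

**Theorem 4.2 (Robust Stable Sets).** *Let $q,p,\epsilon$ be as above, let $m\ge1$, and let $S_1,\ldots,S_n\subseteq\mathbb N$ be all finite or all cofinite. There are finite quadratic problems $Q^{(1)},\ldots,Q^{(n)}$ in dimension $p$ and a constant $c>0$ such that:*

1. *$\|Q^{(l)}-2I\|\le\epsilon$, and the joint moments of the entries of $Q^{(l)}$ up to order $m$ do not depend on $l$;*
2. *for every unit vector $v$ and every batch size $k$, the quantity $\mathbb E\,\varphi\big((I-\bar Q^{(l)}_1)v\big)$ is at most $-c$ if $k\in S_l$, and at least $c$ otherwise.*

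*For $C=1$, the $l$-th problem has $\mathcal S_q=S_l$. This equality persists under all sufficiently small perturbations of $C$ and of the values of $Q^{(l)}$.*

*Proof.* Choose $\chi_l\in C[0,1]$ with $\chi_l(1/k)=-3$ for $k\in S_l$ and $\chi_l(1/k)=3$ otherwise. By the assumption on the sets, such functions exist and agree at $0$. Using Lemma 4.1, choose signed measures $\beta_l$ as in its second statement, and then $\nu\ge0$, such that
$$\|T\beta_l-(\chi_l-\chi_1)\|_\infty\le\tfrac12,\qquad\|T\nu-(\chi_1-T\beta)\|_\infty\le\tfrac12,\qquad\beta:=\sum_l|\beta_l|.$$
The measures $\nu_l=\nu+\beta+\beta_l$ are nonnegative, have a common mass $M>0$, and satisfy $\|T\nu_l-\chi_l\|_\infty\le1$.

Draw $(i,r)$ from $\nu_l/M$, independently of $u$, and put $Y=rJ_i$. Then
$$k\,\mathbb E\,\varphi(v+Yv/k) \tag{10}$$
equals $T\nu_l(1/k)/M$. It has the sign of $\chi_l(1/k)$ and absolute value at least $2/M$.

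Now round $u$ to a fine finite net, the same for every $l$. Since $\varphi$ is Lipschitz near the unit sphere, this changes (10) by at most $1/M$, uniformly in $k$ and $v$. The matrix $Y$ now takes finitely many values. Its moments up to order $m$ do not depend on $l$, because those of $\beta_l$ vanish.

Set $Q^{(l)}=2I+\xi Y$, where $\xi$ is an independent Bernoulli variable with mean $\delta$. Item 1 holds. For item 2, the quantity in question is
$$\Psi(\delta)=\mathbb E\,\varphi\Big(v+\frac1k\sum_{a=1}^k\xi_aY_av\Big).$$
This is a polynomial in $\delta$, with $\Psi(0)=0$ and $\Psi'(0)$ equal to (10). Its second derivative is $k(k-1)$ times an expected mixed second difference of $\varphi$, with two increments of norm at most $\epsilon/k$. Hence $|\Psi''|$ is bounded uniformly in $k$, $v$, $l$ and $\delta$. For small $\delta$, item 2 holds with $c=\delta/(2M)$.

If $q>0$, item 2 says that each iteration multiplies $\mathbb E\|\theta_N\|^q$ by at most $1-qc$ for $k\in S_l$, and by at least $1+qc$ otherwise. If $q=0$, the increments of $\log\|\theta_N\|$ are bounded, with conditional means at most $-c$ or at least $c$, and the strong law for martingales applies. Taking $\theta_0$ to be each coordinate vector gives $\mathcal S_q=S_l$. Finally, a small perturbation changes all batch matrices by a uniformly small amount, so item 2 persists with $c/2$. ∎

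### 4.2 The Classification

**Theorem 4.3 (Stable Sets).** *As the finite quadratic problem and the step size $C>0$ vary subject to $C\lambda_1\ne2$, the sets that occur as $\mathcal S_q$ are exactly:*

1. *the empty set and the half-lines $\{k:k\ge k_0\}$, if $q\ge1$;*
2. *the finite and the cofinite sets, if $0<q<1$;*
3. *all subsets of $\mathbb N$, if $q=0$.*

*Every such set occurs in dimension at most two.*

*Proof.* Item 1 is Lemma 2.3. Item 2 follows from Lemma 2.4 and Theorem 4.2, perturbing $C$ if necessary. Item 3 follows from Theorem 3.7 with $\gamma_k=\pm1$, where $C\lambda_1>2$ by (3). ∎

### 4.3 Nonconvex Problems

We return to the two predictions of §1.1. For a random loss $f$, each iteration of SGD-$k$ subtracts $C$ times the average gradient of $k$ independent copies of $f$.

**Theorem 4.4 (Selection of Minimizers).** *Let each of $S_1,\ldots,S_n\subseteq\mathbb N$ be finite or cofinite. There is a random real-analytic loss $f\ge0$ on $\mathbb R^3$, taking finitely many values that all vanish exactly at the same points $z_1,\ldots,z_n$, with the following properties. Run SGD-$k$ with $C=1$ from an independent starting point with an everywhere positive density.*

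1. *Almost surely, the iterates do not converge to any point other than $z_1,\ldots,z_n$.*
2. *They converge to $z_l$ with positive probability if and only if $k\in S_l$.*

*If the sets are all finite or all cofinite, the random Hessians $\nabla^2f(z_l)$ can be given identical moments up to any prescribed order.*

*Proof.* Take independent matrices $Q^{(l)}$ from Theorem 4.2 with $q=0$, applied separately to the finite and the cofinite sets. Let $z_l=le_1$, and let $\psi_1,\ldots,\psi_n$ be the Lagrange basis polynomials for the nodes $1,\ldots,n$. With an independent fair coin $\xi\in\{0,1\}$, define
$$f_0(\theta)=\frac12\sum_{l=1}^n\psi_l(e_1'\theta)^4(\theta-z_l)'Q^{(l)}(\theta-z_l),\qquad f(\theta)=\exp(\xi e_2'\theta)f_0(\theta).$$
Since $\sum_l\psi_l=1$, the zeros are exactly the points $z_l$. Moreover, $\nabla^2f(z_l)=Q^{(l)}$.

Almost surely, each value of $f$ fills an entire batch infinitely often. A limit $z$ of the iterates must therefore be a critical point of every value of $f$. Comparing $\xi=0$ with $\xi=1$ gives $f_0(z)=0$, which proves item 1.

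Each update map is real-analytic and has an invertible Jacobian at $z_1$. Its Jacobian is thus invertible almost everywhere, and preimages of null sets are null. So, almost surely, no iterate equals any $z_l$. By Taylor's theorem and Theorem 4.2, there is a ball of some radius $\rho$ about $z_l$ in which the increments of $\log\|\theta_N-z_l\|$ are bounded by $1$. Their conditional mean is at least $c/2$ if $k\notin S_l$, and at most $-c/2$ if $k\in S_l$.

In the first case, the strong law for martingales shows that the iterates almost surely do not remain in the ball from some time on. In the second case, start at distance at most $\rho e^{-A}$ from $z_l$. Azuma's inequality bounds the probability of ever leaving the ball by
$$\sum_{N\ge1}\exp\Big(-\frac{(A+cN/2)^2}{8N}\Big),$$
which is less than one for large $A$. By the strong law, almost every path that remains in the ball converges to $z_l$. ∎

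The number of reachable minimizers is $\#\{l:k\in S_l\}$, which can be any eventually constant sequence of nonnegative integers. Furthermore, minimizers with the same expected Hessian and the same curvature parameters $s_Q$ and $t_Q$ of [1] can be reached at unrelated finite sets of batch sizes. No fixed number of additional Hessian moments suffices to distinguish such minimizers.

## 5. Conclusion

The monotonicity in batch size suggested by the threshold of [1] holds on finite quadratic problems for every moment of order at least one. For smaller positive moments and $C\lambda_1\ne2$, the only constraint on the stable set is its eventual agreement with gradient descent. For individual runs even this fails, and the rates can be any real sequence that is bounded above.

Our constructions concern worst cases, and they do not say that typical learning problems behave this way. They leave open the critical step size $C\lambda_1=2$ for $0<q<1$, and whether Theorem 3.7 holds for Hessians of rank one.

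## Appendix A. Logarithmic Integrals

The first two lemmas are standard in kind, and we prove them in the forms needed above. Both use the following fact. If $X$ is uniform on a real interval of length $\rho$, then
$$\mathbb E\log|X-z|\ge\log\frac\rho{2e}\qquad\text{for all }z\in\mathbb C, \tag{11}$$
since the minimum is attained at the midpoint.

**Lemma A.1.** *Let $h$ be analytic near the closed unit disc, with $|h|\le1$ on the disc. If $X$ is uniform on $[\rho,2\rho]$ with $0<\rho\le1/8$, then $\mathbb E[-\log|h(X)|]\le-7\log|h(0)|$.*

*Proof.* We may assume $h(0)\ne0$. Write $h=h_0\prod_zb_z$, where $b_z(x)=(x-z)/(1-\bar zx)$ and $z$ runs over the zeros of $h$ with $|z|<1/2$, counted with multiplicity. By the maximum principle, $-\log|h_0|$ is nonnegative. It is also harmonic on $|x|<1/2$, so Harnack's inequality gives $-\log|h_0(X)|\le-3\log|h_0(0)|$.

For each zero, $\mathbb E\log|X-z|\ge\log(|z|/(8e))$. This follows from (11) if $|z|<4\rho$, and from $|X-z|\ge|z|/2$ otherwise. Since $|1-\bar zX|\le2$ and $16e\le|z|^{-6}$,
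$$\mathbb E[-\log|b_z(X)|]\le\log(16e/|z|)\le-7\log|b_z(0)|.$$
Summing these bounds proves the lemma. ∎

**Lemma A.2.** *Let $X_1,\ldots,X_r$ be independent and uniform on bounded nondegenerate intervals. If a polynomial $F$ of total degree at most $d$ has a coefficient of modulus at least $a>0$, then $\mathbb E\log|F(X_1,\ldots,X_r)|\ge\log a-Kd$, where $K$ depends only on the intervals.*

*Proof.* We have $\mathbb E\log|X_1-z|\ge\log(1+|z|)-K$ for all $z$, by (11) for bounded $z$ and trivially for large $z$. Every coefficient of $c\prod_l(x-z_l)$ has modulus at most $|c|\prod_l(1+|z_l|)$. This proves the case $r=1$. For general $r$, apply this case to one variable at a time, retaining the power of that variable in the chosen monomial. ∎

**Lemma A.3.** *Let $J\in\mathbb N$, and let $m_x$, for $x\in\{1/J,2/J,\ldots,1\}$, be integers with $d=\sum_x|m_x|\ge1$. If $\tau$ is uniform on $[0,1]$, then for every real $\phi$,*
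$$\mathbb E\Big[-\log\Big|\cos\Big(\phi+\sum_xm_x\arctan(x\tau)\Big)\Big|\Big]\le Kd\log(2J),$$
*where $K$ is an absolute constant.*

*Proof.* Put $R(\tau)=\prod_x\big(1+i\operatorname{sgn}(m_x)x\tau\big)^{|m_x|}$. The cosine equals $\operatorname{Re}(e^{i\phi}R)/|R|$, and $|R|\le2^{d/2}$ on $[0,1]$. Write $R=R_0+iR_1$, where $R_0$ is an even and $R_1$ an odd real polynomial, both with coefficients in $J^{-d}\mathbb Z$. We have $R_0(0)=1$. Also $R_1\ne0$, because the set of roots $i\operatorname{sgn}(m_x)/x$ is not closed under conjugation.

Since $R_0$ and $R_1$ involve different powers of $\tau$, the polynomial $\operatorname{Re}(e^{i\phi}R)=R_0\cos\phi-R_1\sin\phi$ has a coefficient of modulus at least $J^{-d}/\sqrt2$. Lemma A.2 completes the proof. ∎
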